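\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Tor}{\mathbb T}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}
\title{Random Field Ising Model on hypercubic lattices: exact uniqueness line of belief propagation and lower critical dimension of the Bethe approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Bethe approximation on single instances of the Random Field Ising Model in dimension $d\ge2$, at positive temperature and with independent symmetric fields. For bimodal fields $\pm H$, $H>0$, we find its critical line $H_c(T)$ in closed form. On and above the line, belief propagation converges to a unique fixed point on every instance. Below it, a typical large instance has exponentially many Bethe local minima, and independent runs disagree on a finite fraction of the spins. This transition is of infinite order, with a finite size shift at least of order $(\ln L)^{-2/d}$. If only the solutions of lowest free energy are kept, the approximation has the correct lower critical dimension. In two dimensions these solutions have no long range order for any nonzero disorder, bimodal included. For $d\ge3$ they stay ordered under weak bounded fields at every temperature below the Bethe critical one. Finally, for integrable fields, population dynamics from an ordered start gives an upper bound on the true quenched free energy.
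\end{abstract}

\section{Introduction}

The lower critical dimension of the Random Field Ising Model (RFIM) is two. As Imry and Ma predicted \cite{IM}, any random field destroys ferromagnetism in the plane \cite{AW}, while order survives weak disorder for $d\ge3$ \cite{BK,DZ}. Much less is known about the approximations used to compute with the model. The standard one is the Bethe approximation, whose stationary points are the fixed points of Belief Propagation (BP) \cite{YFW}.

Dom\'{\i}nguez, Lage-Castellanos and Mulet \cite{DLM} ran BP, and its plaquette generalization, on square lattices with bimodal fields. They reported an ordered phase, as is usual for mean field methods. They also found many BP solutions near its border, which made the critical line hard to define. They suggested defining it through the solution of lowest free energy, found this too costly, and turned to average case calculations. Their work leaves three questions. Where exactly do the multiple solutions appear, and how many are there? Is the best of them ordered? What does the average case calculation say about a lattice sample?

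Several partial results are available. When all fields have the same sign, BP from an ordered start reaches the Bethe optimum \cite{Koe}. For mixed signs there are sufficient conditions for convergence \cite{MK}. Multiple solutions have been studied on random graphs \cite{PR} and on grids with designed patches of fields \cite{Kno}. For random bond models, the gap between single instances and the average case has been attributed to weakly frustrated regions \cite{LMRR}. The Bethe free energy of a ferromagnet is known to lie above the exact one \cite{Ruo}, and its disorder average has been estimated by non-rigorous replica methods \cite{YKT}.

Here we answer the three questions for the Bethe approximation. Theorem~\ref{thm:line} gives the exact line, and shows that the number of solutions passes there from one to exponentially many. The line is that of the \emph{antiferromagnet} on the Bethe lattice in a uniform field. Uniqueness follows by adapting the contraction found for that model by Sinclair, Srivastava and Thurley \cite{SST}. The main work is the converse: at every point below the line we build a finite pattern of fields that has two states whatever surrounds it. Theorem~\ref{thm:smear} shows that finite samples approach the line at most logarithmically fast.

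Theorems~\ref{thm:2d} and~\ref{thm:3d} concern the solutions of lowest free energy. In the plane they are never ordered, so the order that BP finds there is metastable. The proofs use the methods of Aizenman and Wehr \cite{AW} and of Ding and Zhuang \cite{DZ}; the former was applied to a random double-well functional in \cite{DO}. Bimodal fields need an extra argument to exclude ties between minima. Theorem~\ref{thm:av} shows that the average case free energy bounds that of the lattice.

Section~\ref{sec:model} fixes the notation, and Section~\ref{sec:bp} collects the properties of the Bethe free energy that we use. Single instances are treated in Section~\ref{sec:single} and the average case in Section~\ref{sec:av}. We conclude in Section~\ref{sec:conc}. An appendix contains a chaining estimate.

\section{The Model}\label{sec:model}

Let $\Tor_L=(\Z/L\Z)^d$, with $d\ge2$, $L\ge3$ and $N=L^d$. The Hamiltonian is
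\[
\mathcal H(\sigma)=-J\sum_{\langle i,j\rangle}\sigma_i\sigma_j-\sum_i h_i\sigma_i,\qquad \sigma_i=\pm1,\quad J>0,
\]
and $Z$ is its partition function at temperature $T>0$. \emph{Throughout, the $h_i$ are independent, with a common symmetric law that is not concentrated at $0$.} We put
\[
H=\min\{|t|: t\text{ belongs to the support of }h_i\}.
\]
For bimodal fields $H$ is their intensity. For Gaussian fields $H=0$. We write
\[
K=J/T,\qquad \eta_i=h_i/T,\qquad \zeta=H/T,\qquad b=2d-1 .
\]
The Bethe critical temperature $T_B$ is given by $b\tanh(J/T_B)=1$. Positive constants $c,C$ may change from line to line and never depend on $L$. We set $\Lambda_n=\{-n,\dots,n\}^d$, and $\vee,\wedge$ denote coordinatewise maximum and minimum.

\section{BP equations and the Bethe free energy}\label{sec:bp}

In units of $T$, the messages $u_{i\to j}\in[-K,K]$ and the local magnetizations obey
\begin{equation}\label{eq:bp}
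u_{i\to j}=g\Big(\eta_i+\sum_{k\sim i,\,k\ne j}u_{k\to i}\Big),\qquad
m_i=\tanh\Big(\eta_i+\sum_{k\sim i}u_{k\to i}\Big),
\end{equation}
where $g(x)=\artanh(\tanh K\tanh x)$. This function is odd, increasing and strictly concave on $[0,\infty)$, and
\begin{equation}\label{eq:gprime}
g'(x)=\frac{\sinh2K}{\cosh2K+\cosh2x}=\frac{\cosh2K-\cosh2g(x)}{\sinh2K}<1 .
\end{equation}

The update is increasing in the messages and the fields. Hence parallel iteration from $u\equiv K$ and from $u\equiv-K$ converges to a largest and a smallest fixed point, with magnetizations $\overline m$ and $\underline m$. A \emph{round} of an update schedule is a period in which every message is updated. By induction, after $t$ rounds any run lies between the $t$-th parallel iterates from $\mp K$. We write $M(m)=N^{-1}\sum_im_i$ and
\[
\overline M_L=\E M(\overline m)=\tfrac12\E\big[M(\overline m)-M(\underline m)\big].
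\]

Following \cite{WT}, we eliminate the link beliefs. The Bethe free energy, divided by $T$, becomes
\[
F(m;\eta)=\sum_{\langle i,j\rangle}\Phi(m_i,m_j)-\sum_i\eta_im_i,\qquad m_i\in[-1,1],
\]
\[
\Phi(a,a')=\min_\pi\{-K\langle\sigma\sigma'\rangle_\pi-S(\pi)\}+\frac b{2d}\big(s(a)+s(a')\big).
\]
Here $\pi$ runs over the laws of two spins with means $a,a'$, $S$ is the entropy, and $s(a)$ is the entropy of one spin with mean $a$. The function $\Phi$ is continuous, and $\Phi(a,a')=\Phi(a',a)=\Phi(-a,-a')$.

For $|a|,|a'|<1$ the optimal $\pi$ is proportional to $e^{K\sigma\sigma'+x\sigma+x'\sigma'}$, where the Lagrange multipliers $x,x'$ satisfy
\begin{equation}\label{eq:xx}
\artanh a=x+g(x'),\qquad \artanh a'=x'+g(x).
\end{equation}
Put $U(a,a')=g(x')$. At fixed $a$, the map $x'\mapsto\artanh a'=x'+g(\artanh a-g(x'))$ is an increasing bijection of $\mathbb R$. So $U$ is strictly increasing in $a'$, and it extends continuously by $U(a,\pm1)=\pm K$. The derivative in $a$ of the minimum over $\pi$ is $x$, so
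\begin{equation}\label{eq:dphi}
\partial_a\Phi(a,a')=\frac{\artanh a}{2d}-U(a,a').
\end{equation}
Therefore $\Phi$ is strictly submodular (see also \cite{WJ}):
\begin{equation}\label{eq:sub}
\Phi(a_1,a_1')+\Phi(a_2,a_2')<\Phi(a_1,a_2')+\Phi(a_2,a_1')\qquad\text{if }a_1<a_2,\ a_1'<a_2'.
\end{equation}
In particular $\Phi(|a|,|a'|)\le\Phi(a,a')$, strictly if $aa'<0$. Define
\[
R_i(m)=\frac{\partial F}{\partial m_i}=\artanh m_i-\eta_i-\sum_{j\sim i}U(m_i,m_j),
\]
read as $\pm\infty$ when $m_i=\pm1$. It decreases when a neighboring $m_j$ increases. We call $m$ a \emph{solution} if all $R_i(m)$ vanish. Every local minimum is a solution. By \eqref{eq:xx}, solutions correspond bijectively to BP fixed points, through $u_{j\to i}=U(m_i,m_j)$.

For a finite $D\subset\Z^d$ with $m$ prescribed outside $D$, let $F_D$ be the sum over the sites of $D$ and the edges that meet $D$. Boundary values $\pm1$ correspond to incoming messages $\pm K$. A \emph{minimizer} always means a global one. Its restriction to a smaller set is a minimizer for its own boundary values.

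\begin{lemma}\label{lem:order}
\begin{enumerate}
\item[(i)] $F(m\vee m';\eta\vee\eta')+F(m\wedge m';\eta\wedge\eta')\le F(m;\eta)+F(m';\eta')$, and likewise for $F_D$. There are a largest and a smallest minimizer, both increasing in the fields and the boundary values.
\item[(ii)] Let $m\le m'$ be solutions, on a torus or on $\Z^d$, for fields $\eta\le\eta'$. If they agree at one site, then $m=m'$ and $\eta=\eta'$.
\item[(iii)] Let $\widetilde F$ be the free energy on a $k$-fold covering graph of a torus, with the field $\eta_i$ copied to every site above $i$. Let $m^{(a)}_i$ be the $a$-th largest value of $m$ above $i$. Then $\widetilde F(m)\ge\sum_{a=1}^kF(m^{(a)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequality in (i) holds term by term. If $m$ and $m'$ are minimizers, it forces $m\vee m'$ and $m\wedge m'$ to be minimizers for the corresponding data. Compactness gives the rest of (i). For (ii), subtract the two equations at a site of agreement:
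\[
0=\eta_i'-\eta_i+\sum_{j\sim i}\big[U(m_i,m_j')-U(m_i,m_j)\big].
\]
Every term is nonnegative, so the agreement spreads to the neighbors. For (iii), the edges above a given edge form a matching between two fibers. By \eqref{eq:sub}, the cheapest matching is the one that preserves order.
\end{proof}

Let $x_*\ge0$ be the root of $x+b\,g(x)=\zeta$, and put
\[
\kappa=b\,g'(x_*).
\]
We will need the minimizers in a uniform field and in the \emph{checkerboard} field, which equals $\zeta$ on even sites and $-\zeta$ on odd sites. In both cases $F$ is a sum of identical edge terms.

\begin{lemma}\label{lem:wells}
\begin{enumerate}
\item[(i)] For $t>0$, the only minimizer of $\Phi(a,a')-t(a+a')/2d$ is $(m(t),m(t))$, where $m(t)$ is the magnetization of the largest fixed point in the uniform field $t$.
\item[(ii)] If $\kappa>1$, the minimizers of $\Psi(a,a')=\Phi(a,a')-\zeta(a-a')/2d$ form two nonempty compact sets $\mathcal Z^\pm$, with $\pm(a+a')>0$ on $\mathcal Z^\pm$. Each point of $\mathcal Z^+$ strictly exceeds each point of $\mathcal Z^-$ in both coordinates.
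\item[(iii)] If $T<T_B$, the minimizers of $\Phi$ are $\pm(m_B,m_B)$ for some $m_B>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case minimizers are interior stationary points, by \eqref{eq:dphi}. Two of them are ordered, by \eqref{eq:sub}. They cannot share just one coordinate, because $U$ is strictly increasing in its second argument.

In (i), symmetry under $a\leftrightarrow a'$ then gives $a=a'$, and taking absolute values shows that $a\ge0$. So $x=x'$ is a nonnegative root of $x=t+b\,g(x)$. By concavity there is only one, and it is the largest root.

In (ii), equations \eqref{eq:xx} and \eqref{eq:dphi} give
\[
2d\,\partial_a\Psi=x-\zeta-b\,g(x'),\qquad 2d\,\partial_{a'}\Psi=x'+\zeta-b\,g(x).
\]
On the line $a+a'=0$ we have $x'=-x$, so the only stationary point there is $(x,x')=(x_*,-x_*)$. Along $(x_*+t,-x_*+t)$ both $a$ and $a'$ increase, while both expressions above equal $(1-\kappa)t+O(t^2)$. Thus this point is not a minimum, and no minimizer lies on the line. The symmetry $(a,a')\mapsto(-a',-a)$ exchanges its two sides.

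For (iii), apply the argument of (ii) with $\zeta=0$. As in (i), minimizers have $a=a'$, and $x=b\,g(x)$ has only one positive root.
\end{proof}

\section{Results for single instances}\label{sec:single}

\subsection*{Phase diagram}

For $T<T_B$ define
\begin{equation}\label{eq:Hc}
H_c(T)=\frac T2\Big[\arcosh\big(b\sinh2K-\cosh2K\big)+b\,\arcosh\big(\cosh2K-b^{-1}\sinh2K\big)\Big].
\end{equation}
By \eqref{eq:gprime}, $\kappa>1$ exactly when $T<T_B$ and $H<H_c(T)$. The line runs from $H=2dJ$ at $T=0$ to $H=0$ at $T_B$. On the square lattice with $J=1$, it gives $H_c(0.5)\approx3.87$ and $H_c(1.5)\approx3.43$.

\begin{theorem}\label{thm:line}
\begin{enumerate}
\item[(a)] Suppose that $T\ge T_B$ or $H\ge H_c(T)$. On every instance BP has exactly one fixed point, so $\overline M_L=0$. BP converges to it from every start, under every schedule that updates each message infinitely often. If $\kappa<1$, the error decays geometrically in the number of rounds, uniformly in the instance and in $L$.
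\item[(b)] Suppose that $T<T_B$ and $H<H_c(T)$. There is $c>0$ such that, for large $L$, we have $\overline M_L\ge c$, and the following hold with probability at least $1-e^{-cN}$.
\begin{itemize}
\item $F$ has at least $e^{cN}$ local minima, any two of which differ by at least $c$ at some site.
\item Two runs of BP, started from independent uniform messages in $[-K,K]$, have magnetizations that differ by at least $c$ on $cN$ sites, at all times and for all schedules.
\end{itemize}
\end{enumerate}
\end{theorem}

For Gaussian fields, (b) applies at every $T<T_B$, whatever the variance.

\begin{proof}[Proof of (a)]
Here $\kappa\le1$. We use a change of variables of the kind introduced in \cite{SST}. Put $\gamma=\sinh2x_*/\sinh2g(x_*)$, or $\gamma=1$ if $x_*=0$, and
\[
W(x)=\cosh2K+\gamma\sinh2K+\cosh2x,\qquad \psi(u)=\sinh2K+\gamma(\cosh2K-\cosh2u).
\]
By \eqref{eq:gprime}, $\psi(g(x))=g'(x)W(x)$. On $[-K,K]$ we have $\psi>0$ and $\psi''<0$. So we can fix $\alpha>1$ such that $\psi^\alpha$ is strictly concave there. Let $\alpha'$ be the conjugate exponent.

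Measure messages in the coordinate $y=\int_0^u du/\psi$. An update with field $t$ and inputs $u_1,\dots,u_b$ has
\[
dy_{\rm out}=\frac{\sum_k\psi(u_k)\,dy_k}{W(t+\sum_ku_k)} .
\]
By H\"older's inequality,
\begin{equation}\label{eq:rho}
|dy_{\rm out}|\le\rho\,\Big(\frac1b\sum_k|dy_k|^{\alpha'}\Big)^{1/\alpha'},\qquad
\rho=\frac{b\,\big(\frac1b\sum_k\psi(u_k)^\alpha\big)^{1/\alpha}}{W(t+\sum_ku_k)} .
\end{equation}
Let $\bar u$ be the mean of the inputs. Jensen's inequality gives $\rho\le b\psi(\bar u)/W(t+b\bar u)$, with equality only when all inputs are equal. Now consider
\[
V(t,\bar u)=W(t+b\bar u)-b\psi(\bar u)=\text{const}+\cosh(2t+2b\bar u)+b\gamma\cosh2\bar u .
\]
This function is even and strictly convex on $\mathbb R^2$. By the choice of $\gamma$, the function $V(\zeta,\cdot)$ is stationary at $\bar u=-g(x_*)$, where it equals $(1-\kappa)W(x_*)$. Also $\min_{\bar u}V(t,\bar u)$ is even and convex in $t$. Hence
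\[
V(t,\bar u)\ge(1-\kappa)W(x_*)\qquad\text{whenever }|t|\ge\zeta .
\]

If $\kappa<1$, it follows that $\rho$ is uniformly smaller than $1$. The parallel update is then a contraction for the supremum norm in $y$. If $\kappa=1$, then $\rho\le1$, and for each $t$ equality holds for at most one vector of inputs. Integrating \eqref{eq:rho} along a segment shows that the parallel update strictly reduces any nonzero distance. In both cases the largest and smallest fixed points coincide, and every run is squeezed between the iterates that converge to them.
\end{proof}

\subsection*{Multiple solutions}

When $\kappa>1$, the checkerboard field has positive and negative phases of equal free energy. This is not enough to prove (b), since a finite checkerboard patch may simply adopt the phase of its surroundings. We therefore add sparse defects that make the negative phase the better one but leave the positive phase metastable. We then protect the positive phase with a shell of positive fields.

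\begin{lemma}[A bistable block]\label{lem:block}
Let $\kappa>1$. There are a cube $Q$, a site $i_0\in Q$, values $(\eta^\circ_i)_{i\in Q}$ in the support of $\eta_i$, a number $\delta>0$, and configurations $v:\Z^d\to[-1,1)$ and $w:\Z^d\to(-1,1]$ such that:
\begin{enumerate}
\item[(i)] $v=-1$ and $w=1$ outside $Q$, and $v_{i_0}>w_{i_0}$;
\item[(ii)] if $|\eta_i-\eta_i^\circ|<\delta$ on $Q$, then $R_i(v)<0<R_i(w)$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\zeta'>0$ in the support of $\eta_i$. Then $\zeta'\ge\zeta$.

\emph{Step 1: a metastable periodic solution.} Let $n$ be even. The checkerboard free energy $F^{\rm c}$ on $\Tor_n$ is the sum of $\Psi$ over the edges. Every point of $\mathcal Z^\pm$ gives a minimizer that is constant on each sublattice. We claim that
\begin{equation}\label{eq:barrier}
\min_{M=0}F^{\rm c}-\min F^{\rm c}\longrightarrow\infty\qquad\text{as }n\to\infty .
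\end{equation}
Choose neighborhoods of $\mathcal Z^\pm$ on which $\pm(a+a')\ge c$, and whose projections on each axis are disjoint. Give an edge the type $\pm$ if its pair of values lies in the corresponding neighborhood. An edge without a type costs a fixed amount above $\min\Psi$, and typed edges that share a site have the same type. If the excess free energy is bounded, only boundedly many edges have no type. Since $d\ge2$, deleting them leaves a component containing all but boundedly many sites. Then $M\neq0$ for large $n$, which proves \eqref{eq:barrier}.

Fix $n$ such that the left side of \eqref{eq:barrier} exceeds $2(\zeta+\zeta')$. Let $\xi$ be the checkerboard field with its value $\zeta$ at the origin replaced by $-\zeta'$. Thus $F(m;\xi)=F^{\rm c}(m)+(\zeta+\zeta')m_0$. We claim that
\begin{equation}\label{eq:three}
\min_{M=0}F(\cdot\,;\xi)>\min_{M\ge0}F(\cdot\,;\xi)>\min F(\cdot\,;\xi).
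\end{equation}
The first inequality follows from the choice of $n$. For the second, let $q$ minimize $F(\cdot\,;\xi)$, and let $m$ be a minimizer of $F^{\rm c}$ given by a point of $\mathcal Z^-$. Submodularity of $F^{\rm c}$ gives
\[
F^{\rm c}(q\vee m)+F(q\wedge m;\xi)\le F^{\rm c}(m)+F(q;\xi)-(\zeta+\zeta')(q_0-m_0)_+ .
\]
So $q_0\le m_0$, and $q\vee m$ minimizes $F^{\rm c}$. It agrees with $m$ at the origin, hence everywhere by Lemma~\ref{lem:order}(ii). Thus $M(q)\le M(m)<0$, which proves \eqref{eq:three}.

Fix $\delta\in(0,\zeta')$ so small that \eqref{eq:three} also holds for the fields $\xi\pm\delta$. Let $p$ minimize $F(\cdot\,;\xi-\delta)$ over $\{M\ge0\}$. Then $M(p)>0$, so $p$ is a solution. Extend $\xi$ and $p$ periodically to $\Z^d$.

\emph{Step 2: the configuration $w$.} Let $\Lambda$ be a cube of side $kn$, and let $w$ minimize $F_\Lambda(\cdot\,;\xi+\delta)$ with the value $1$ outside $\Lambda$. Passing to periodic boundary conditions changes the free energy by $O(k^{d-1})$. Hence the free energy of $w$ on $\Tor_{kn}$ is at most
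\[
k^d\min F(\cdot\,;\xi+\delta)+O(k^{d-1}),
\]
where the minimum is taken on $\Tor_n$. Suppose that $w\ge p$ on $\Lambda$, and apply Lemma~\ref{lem:order}(iii) to the covering $\Tor_{kn}\to\Tor_n$. Each layer $w^{(a)}$ is at least $p$, so the same free energy is at least $k^d\min_{M\ge0}F(\cdot\,;\xi+\delta)$. For large $k$ this contradicts \eqref{eq:three}. Fix such a $k$, and a site $i_0\in\Lambda$ with $w_{i_0}<p_{i_0}$.

\emph{Step 3: the configuration $v$.} Put $t=\zeta'-\delta>0$. The field $\xi-\delta$ is at most $t$, and is not identically $t$. Monotonicity of BP and Lemma~\ref{lem:order}(ii) give $\max_ip_i<m(t)$.

Let $z$ minimize the free energy in a cube of side $r$, with uniform field $t$ and the value $-1$ outside. Compare it with the constant $m(t)$. This shows that the edge terms of Lemma~\ref{lem:wells}(i) exceed their minimum by $O(1/r)$ on average. So for large $r$ there is a site, which we call the peak, where $z>\max_ip_i$.

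Let $\Lambda'$ and $Q$ be obtained by enlarging $\Lambda$ by $r+1$ and by $2r+3$ in every direction. Put $\eta^\circ=\xi$ on $\Lambda$ and $\eta^\circ=\zeta'$ on $Q\setminus\Lambda$. Take the translates of $z$ whose peak is outside $\Lambda'$ and adjacent to it. Their cubes lie in $Q\setminus\Lambda$. Let $\bar z$ be their maximum, and define
\[
v=\bar z\vee p\ \text{ on }\Lambda',\qquad v=\bar z\ \text{ elsewhere}.
\]
Property (i) is clear.

Suppose that $|\eta_i-\eta_i^\circ|<\delta$ on $Q$. On $\Lambda$ the configuration $w$ solves the equations for a strictly larger field, so $R_i(w)>0$. Now let $v_i>-1$. If $i\in\Lambda'$ and $v_i=p_i$, then $v\ge p$ at every neighbor of $i$, because neighbors outside $\Lambda'$ are peaks. Since $\eta_i>\xi_i-\delta$, we get $R_i(v)<0$. Otherwise $v$ agrees at $i$ with a translate of $z$ that it dominates everywhere. Then $\eta_i>t$, and again $R_i(v)<0$. Where $v_i=-1$ or $w_i=1$, the required inequality holds by convention.
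\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}(b)]
Pack $\Tor_L$ with disjoint, non-adjacent translates of $Q$. Call one \emph{active} if its fields are within $\delta$ of $\eta^\circ$. These events are independent and have a fixed positive probability. So there are $cN$ active blocks with probability at least $1-e^{-cN}$.

Assign a sign to each active block. Let $\hat v$ equal $v$ on the positive blocks and $-1$ elsewhere. Let $\hat w$ equal $w$ on the negative blocks and $1$ elsewhere. Then $\hat v<\hat w$ at every site. Minimize $F$ over $\hat v\le m\le\hat w$. If $m_i=\hat v_i$, then $R_i(m)\le R_i(\hat v)<0$, and raising $m_i$ lowers $F$. The case $m_i=\hat w_i$ is excluded in the same way. So $m$ is an unconstrained local minimum. Two different assignments give minima that differ by at least $v_{i_0}-w_{i_0}$ at the marked site of some block. This proves the count. It also shows that $\overline m-\underline m\ge v_{i_0}-w_{i_0}$ at the marked site of every active block, so $\overline M_L\ge c$.

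Finally, in an active block, minimize $F_Q$ with boundary value $-1$ over $m\ge v$. As before, this gives a BP fixed point in $Q$, with incoming messages $-K$ and with $m_{i_0}\ge v_{i_0}$. Its messages are at most $K-c$, since the fields in $Q$ are bounded. By monotonicity, a run on $\Tor_L$ whose initial messages inside $Q$ exceed $K-c$ stays above this fixed point forever. Likewise, a run that starts below $-K+c$ inside $Q$ always has $m_{i_0}\le w_{i_0}$. Independently in each active block, with a fixed positive probability, the first run starts high and the second starts low. This proves the last assertion.
\end{proof}

\subsection*{Finite size effects}

Active blocks are rare, and the transition is smeared, as happens when rare regions can order on their own \cite{Voj}.

\begin{theorem}\label{thm:smear}
Let the fields be bimodal and $T<T_B$. There are $c,C>0$, depending only on $d,J,T$, such that for $0<H<H_c(T)$,
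\[
\limsup_{L\to\infty}\overline M_L\le C\exp\big(-c\,(H_c-H)^{-d/2}\big).
\]
If $H\ge H_c-c(\ln L)^{-2/d}$, the BP fixed point is unique with probability tending to one as $L\to\infty$.
\end{theorem}

In the plane the shift is thus at least of order $1/\ln L$. It does not follow the $L^{-2}$ law assumed in \cite{DLM} for their threshold line.

\begin{proof}
Use $\gamma$, $\alpha$ and the coordinate $y$ that correspond to $H=H_c$, and write $\epsilon=H_c-H\ge0$. At $\epsilon=0$, the equality $\rho=1$ at a site with field $\pm H_c$ forces all inputs to equal $\mp g(x_*)$. The output is then $\pm g(x_*)$, and $x_*>0$. So two consecutive updates, at neighboring sites with \emph{equal} fields, cannot both have $\rho=1$. By compactness and smoothness, for small $\epsilon$ we have $\rho\le1+C\epsilon$ always, and the product of two such consecutive factors is at most $1-c$.

Run parallel BP from the constant $u\in[-K,K]$, and let $\Delta^t_{i\to j}=|\partial y^t_{i\to j}/\partial u|^{\alpha'}$. By \eqref{eq:rho},
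\begin{equation}\label{eq:walk}
\Delta^t_{i\to j}\le(\rho^t_{i\to j})^{\alpha'}\,\frac1b\sum_{k\sim i,\,k\ne j}\Delta^{t-1}_{k\to i}.
\end{equation}
Iterating gives an average over a non-backtracking random walk $X$. Each step has weight at most $1+C\epsilon$, and crossing an edge with equal fields at its ends gains a factor $1-c$.

On $\Z^d$ this walk satisfies
\[
\E|X_\tau-X_0|^2\le C\tau,\qquad \max_x\PP(X_\tau=x)\le C_0\tau^{-d/2}.
\]
The first bound holds because steps $k$ apart have correlation $b^{-k}$. For the second, condition on the even steps; the odd steps are then independent. Except with exponentially small probability, $c\tau$ of them lie between two steps equal to $e_1$. Each of these is uniform on the $2d-1$ directions other than $-e_1$, which affinely span $\mathbb R^d$. The usual bound for sums of independent vectors now applies.

Fix $A$ with $\PP(|X_\tau-X_0|>A\sqrt\tau)\le1/4$. Call a site \emph{alternating} if the fields form an exact checkerboard on the cube of radius $r$ around it. Call a site \emph{good} if at most $\tau^{d/2}/4C_0$ alternating sites lie within distance $A\sqrt\tau$. Fix $r$ so that the expected number is at most half of this. For large $\tau$ and $L\ge C\tau$, the bounded differences inequality shows that a site is good with probability at least $1-e^{-c\tau^{d/2}}$.

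From a good site, $X_\tau$ is not alternating with probability at least $1/2$. In that case the walk has a fixed positive probability of crossing an edge with equal fields within the next $r'$ steps, where $r'$ depends only on $r$ and $d$. Hence $\tau'=\tau+r'+1$ iterations of \eqref{eq:walk} from a good site give a factor at most
\[
(1+C\epsilon)^{\tau'}(1-c_1)\le1-c_1/2,\qquad\text{provided }\tau\epsilon\le c_2 .
\]
Integrate over $u$. If every site within distance $k\tau'+1$ of $i$ is good, we obtain $\overline m_i-\underline m_i\le Ce^{-ck}$.

Taking $\tau=\lfloor c_2/\epsilon\rfloor$ and $k=\lceil\tau^{d/2}\rceil$ gives the first claim for small $\epsilon$. Larger $\epsilon$ is covered by increasing $C$. For the second claim take $\tau=\lceil C(\ln L)^{2/d}\rceil$ with $C$ large. With high probability every site is then good, and $\overline m=\underline m$.
\end{proof}

\subsection*{The solutions of lowest free energy}

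For finite $D\subset\Z^d$, let $m^{D,+}$ be the largest minimizer with boundary value $1$, and $m^{D,-}$ the smallest with boundary value $-1$. By Lemma~\ref{lem:order}(i), every minimizer in a larger domain or torus lies between them on $D$. So they have monotone limits $m^+\ge m^-$ as $D\uparrow\Z^d$. These limits are increasing, translation covariant functions of the fields. They are solutions, since the bound $|m_i|\le\tanh(|\eta_i|+2dK)$ lets us pass to the limit in $R_i=0$.

\begin{theorem}\label{thm:2d}
Let $d=2$ and $T>0$. Then $m^+=m^-$ almost surely. Moreover, for each $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to one, every configuration on $\Tor_L$ with $|M(m)|\ge\varepsilon$ has $F(m)\ge\min F+\delta N$.
\end{theorem}

\begin{proof}
Let $\mu$ be the law of $\eta_i$, and choose $a>0$ with $\mu([a,\infty))>0$. Write $\eta^{i,t}$ for the field with its value at $i$ replaced by $t$, and set
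\[
Y_i=\int_{-a}^a(m_i^+-m_i^-)(\eta^{i,t})\,dt .
\]

\emph{Step 1: $\E Y_0=0$.} Let $G$ be the minimum of $F_{\Lambda_n}$ with boundary value $-1$, minus its minimum with boundary value $1$. Since $|\Phi(\cdot,1)-\Phi(\cdot,-1)|\le2K$, we have $|G|\le8K(2n+1)$. The function $G$ is Lipschitz in each field, and for almost every value of $\eta_i$,
\[
\partial G/\partial\eta_i=m_i^{\Lambda_n,+}-m_i^{\Lambda_n,-}\ge m_i^+-m_i^-\ge0 .
\]

Let $\mu'$ be the law of the maximum of two independent samples of $\mu$. Then $\mu'\le2\mu$. The difference $\mu'((t,\infty))-\mu((t,\infty))$ is nonnegative, and is at least some $c_0>0$ on $(-a,a)$. Under $\PP_s$, let the fields be independent, with law $(1-s)\mu+s\mu'$ in $\Lambda_n$ and law $\mu$ outside. Differentiating and integrating by parts,
\[
\frac d{ds}\E_sG\ge c_0\sum_{i\in\Lambda_n}\E_sY_i .
\]
Fix $A>0$. For $s\le A/n$ we have $\E(d\PP_s/d\PP)^2\le(1+s^2)^{|\Lambda_n|}\le e^{9A^2}$. By the ergodic theorem, the average of $Y_i$ over $\Lambda_n$ tends to $\E Y_0$ in $L^2(\PP)$. By the Cauchy--Schwarz inequality, its $\PP_s$-expectation has the same limit, uniformly in $s\le A/n$. Therefore
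\[
16K(2n+1)\ge\E_{A/n}G-\E G\ge\frac An\,c_0(2n+1)^2\big(\E Y_0-o(1)\big).
\]
Letting $n\to\infty$ and then $A\to\infty$ gives $\E Y_0=0$.

\emph{Step 2: no ties.} Step 1 concerns values $t$ that a bimodal field never takes, so a further argument is needed. Fix $t\in(-a,a)$ such that $m_0^+(\eta^{0,t})=m_0^-(\eta^{0,t})$ almost surely. By Lemma~\ref{lem:order}(ii), these two solutions then agree at \emph{every} site. For $t_1\le-a$ and $t_2\ge a$, monotonicity gives
\[
m^+(\eta^{0,t_1})\le m^+(\eta^{0,t})=m^-(\eta^{0,t})\le m^-(\eta^{0,t_2}).
\]
Both ranges have positive $\mu$-measure. By the ergodic theorem and Fubini's theorem, for almost every $\eta,t_1,t_2$ the spatial averages of the outer terms are $\E m_0^+$ and $\E m_0^-$. Thus $\E m_0^+\le\E m_0^-$, and $m^+=m^-$ almost surely. By symmetry $\E m_0^+=0$.

\emph{Step 3: the torus.} Choose $r$ with $\E m_0^{\Lambda_r,+}<\varepsilon/3$. The largest minimizer is right-continuous under a uniform shift of the fields, because it is increasing and limits of minimizers are minimizers. So the same bound holds for the fields $\eta+\lambda$, for some $\lambda>0$.

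Let $m'$ minimize $F(\cdot\,;\eta+\lambda)$ on $\Tor_L$. Each $m_i'$ is at most $m_i^{i+\Lambda_r,+}(\eta+\lambda)$. By the law of large numbers, $M(m')\le\varepsilon/2$ with high probability. For every $m$,
\[
F(m;\eta)-\lambda NM(m)\ge F(m';\eta)-\lambda NM(m')\ge\min F(\cdot\,;\eta)-\lambda NM(m').
\]
This gives the claim for $M(m)\ge\varepsilon$, with $\delta=\lambda\varepsilon/2$. The other sign follows by symmetry.
\end{proof}

Hence the criterion suggested in \cite{DLM}, applied with any threshold independent of $L$, gives no ordered phase in the plane. In higher dimensions order does survive.

\begin{theorem}\label{thm:3d}
Let $d\ge3$, $T<T_B$ and $\varepsilon>0$. There is $H_0>0$ such that the following holds if $|h_i|\le H_0$ almost surely. For every cube $\Lambda$ and every $i\in\Lambda$, with probability at least $1-\varepsilon$, all minimizers of $F_\Lambda$ with boundary value $1$ have $m_i>m_B/2$. In particular, $\E m_0^+=-\E m_0^->0$ for small $H_0$.
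\end{theorem}

\begin{proof}
Write $F^0$ for the free energy in zero field.

\emph{A local improvement.} Take a large cube $D$ with boundary value $0$. Nonnegative minimizers of $F_D^0$ exist, by taking absolute values. They are closed under $\wedge$, so there is a smallest one, $z$. By Lemma~\ref{lem:wells}(iii) and comparison with the constant $m_B$, we may fix $D$ so that $z_o>m_B/2$ at some site $o$. By compactness, there is $c_1>0$ such that every nonnegative configuration with boundary value $0$, and value at most $m_B/2$ at $o$, has $F^0_D\ge F_D^0(z)+c_1$. So if $m\ge0$ on $D$ and its neighbors, and $m_o\le m_B/2$, then
\begin{equation}\label{eq:gain}
F^0_D(m\vee z)-F_D^0(m)\le F_D^0(z)-F_D^0(m\wedge z)\le-c_1 .
\end{equation}
This operation does not change sites where $m=1$. It has a mirror image for $m\le0$.

\emph{Contours.} Let $m$ be a minimizer in $\Lambda$, extended by $1$. Put $\sigma_j=1$ if $m_j\ge0$, and $\sigma_j=-1$ otherwise. Fix $r=\operatorname{diam}D+4$. Split the edges across which $\sigma$ changes into $r$-connected components, where two edges are joined if their distance is at most $r$. A component contains an even number of edges of every unit square. It is therefore the edge boundary $\partial A$ of a set $A\subset\Lambda$. If $m_j<0$, then $j$ belongs to one of these sets.

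Reverse $m$, $\sigma$ and the fields on this $A$, and call the new field $\eta^A$. Only the terms on $\partial A$ change, and none of them increases. The new sign is constant near each edge of $\partial A$. Choose $c|\partial A|$ of these edges at mutual distances greater than $4r$. If both ends of a chosen edge have $|m|>m_B/2$, the reversal has gained a fixed amount there, by \eqref{eq:sub}. Otherwise apply \eqref{eq:gain} or its mirror image, with $o$ at an end where $|m|\le m_B/2$. The mirror image is needed only when the translate of $D$ lies inside $\Lambda$.

These operations alter the field term by at most $CH_0|\partial A|$. For small $H_0$ we conclude that
\[
X_A:=\min F_\Lambda(\cdot\,;\eta^A)-\min F_\Lambda(\cdot\,;\eta)\le-c_2|\partial A| ,
\]
where $c_2$ does not depend on $H_0$ or $\Lambda$.

\emph{Probability.} We follow \cite{DZ}. Condition on the fields outside $A\triangle A'$. Then $X_A-X_{A'}$ is odd under reversal of the remaining fields, and each of them changes it by at most $4H_0/T$. The bounded differences inequality gives
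\[
\PP(|X_A-X_{A'}|\ge t)\le2\exp\Big(-\frac{t^2T^2}{8H_0^2|A\triangle A'|}\Big).
\]
By Lemma~\ref{lem:chain} of the appendix, the probability that some minimizer has $m_j<0$ tends to zero with $H_0$, uniformly in $j$ and $\Lambda$. Place $D$ so that $o=i$. With probability at least $1-\varepsilon$, all minimizers are nonnegative on $D$ and its neighbors. If also $|D|H_0/T<c_1$, then \eqref{eq:gain} excludes $m_i\le m_B/2$.
\end{proof}

\section{Average case predictions}\label{sec:av}

The replica symmetric calculation iterates \eqref{eq:bp} in distribution, with independent inputs and a fresh field at each step \cite{MP}. Started from $u\equiv K$, this population dynamics describes BP on the infinite $2d$-regular tree with independent fields. It converges monotonically. Let $m_o,m_{o'}$ be the limiting magnetizations at two adjacent sites of the tree. The predicted free energy per site is
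\[
f_{\rm av}=T\,\E\big[d\,\Phi(m_o,m_{o'})-\eta_om_o\big].
\]

Suppose that $T<T_B$ and $|h_i|\le H_0$ with $H_0$ small. Then $x=-H_0/T+b\,g(x)$ has a positive root, which bounds all cavity fields from below. So this calculation predicts order even for $d=2$, where Theorem~\ref{thm:2d} excludes it for the Bethe minimizers. Its free energy is nevertheless a rigorous bound.

\begin{theorem}\label{thm:av}
If $\E|h_i|<\infty$, then for all $d\ge2$, $L\ge3$ and $T>0$,
\[
-\frac TN\,\E\ln Z\ \le\ \frac TN\,\E\min F\ \le\ f_{\rm av}.
\]
\end{theorem}

\begin{proof}
The first inequality is Ruozzi's theorem \cite{Ruo}: for a ferromagnetic Ising model on any finite graph, with arbitrary fields, $-\ln Z\le\min F$.

For the second, fix $t$ and take a $k$-fold cover of $\Tor_L$ with girth greater than $2t+3$. Such covers exist because free groups are residually finite. Let $\Theta$ be the minimal Bethe free energy of the cover, as a function of its fields. It is submodular, by the inequality in Lemma~\ref{lem:order}(i).

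We first show that replacing independent fields on a fiber by $k$ copies of a single field does not increase $\E\Theta$. This is a case of Lorentz's inequality \cite{Lor}, with the following proof. Fix the other fibers, and take the $k$ cyclic shifts of the fields $(\eta_1,\dots,\eta_k)$ on this one. Sort these vectors coordinatewise, by repeatedly replacing a pair with its maximum and minimum. The sum of $\Theta$ does not increase, and the sorted vectors are the constant vectors $(\eta_a,\dots,\eta_a)$. Taking expectations proves the claim.

Doing this for every fiber, and then using Lemma~\ref{lem:order}(iii), gives
\[
\E\,\Theta(\text{independent fields})\ \ge\ \E\,\Theta(\text{copied fields})\ \ge\ k\,\E\min F .
\]
Bound the left side using the magnetizations after $t$ parallel BP steps from $u\equiv K$. By the girth assumption, the expected free energy per site of this trial configuration is the same as on the tree. By dominated convergence it tends to $f_{\rm av}/T$ as $t\to\infty$.
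\end{proof}

\section{Conclusions}\label{sec:conc}

The critical line of the Bethe approximation depends on which solution is examined. For bimodal fields, uniqueness, independence from the initial messages and the magnetization of the largest fixed point all give the explicit line \eqref{eq:Hc}. Below it there are exponentially many local minima. They are produced by local patterns of fields, so their number alone is not evidence of a spin glass phase. The solutions of lowest free energy obey the Imry--Ma argument: they do not order in the plane, and they do order at weak disorder and $T<T_B$ for $d\ge3$.

We have not determined the global magnetization of a run from random messages, nor proved a lower bound matching Theorem~\ref{thm:smear}. The proofs rely on the submodularity \eqref{eq:sub}, and they do not cover the plaquette approximation.

\section*{Appendix: Chaining over contours}

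The following estimate is essentially that of Fisher, Fr\"ohlich and Spencer \cite{FFS}. We give their argument because our boundaries are only $r$-connected.

\begin{lemma}\label{lem:chain}
Let $d\ge3$. Let $X_A$ be random variables indexed by the finite subsets of $\Z^d$, with $X_\emptyset=0$ and
\[
\PP(|X_A-X_{A'}|\ge t)\le2\exp\big(-t^2/(s^2|A\triangle A'|)\big).
\]
Consider the event that $|X_A|\ge\lambda|\partial A|$ for some $A\ni0$ with $r$-connected boundary. Its probability is bounded by a function of $d$, $r$ and $\lambda/s$ that tends to zero as $\lambda/s\to\infty$.
\end{lemma}

\begin{proof}
Let $|\partial A|=n$ and $\ell=2^k$. Let $A_k$ be the union of the dyadic cubes of side $\ell$ that are at least half filled by $A$, so that $A_0=A$. In a box $P$ with sides $\ell$ or $2\ell$, the discrete Poincar\'e inequality gives
\[
\min(|P\cap A|,|P\setminus A|)\le C\ell\cdot\#\{\text{edges of }\partial A\text{ inside }P\}.
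\]
Applied to single cubes, it gives $|A\triangle A_k|\le C\ell n$, and hence $|A_k\triangle A_{k+1}|\le C\ell n$. Applied to two adjacent cubes, only one of which is in $A_k$, it shows that their union contains $c\ell^{d-1}$ edges of $\partial A$. Thus $A_k$ has at most $j_k=\lfloor Cn/\ell^{d-1}\rfloor$ boundary faces, and it is empty when $j_k=0$.

The set $\partial A$ has a tour of length at most $Cn$. It passes within $Cn$ of the origin, because it meets both halves of a coordinate axis. Every boundary face of $A_k$ is within $C\ell$ of $\partial A$. So these faces can be listed with successive distances, starting from the origin, that add up to at most $Cn$. They determine $A_k$. When $j_k\ge1$, the number of possible sets $A_k$ is therefore at most
\[
(C+Cn/j_k)^{dj_k}\le\exp\big(C(k+1)n/\ell^{d-1}\big).
\]

If $|X_A|\ge\lambda n$, then $|X_{A_k}-X_{A_{k+1}}|\ge\lambda n/(2(k+1)^2)$ for some $k$ with $j_k\ge1$. For given $n$ and $k$, this has probability at most
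\[
2\exp\Big(\frac{C(k+1)n}{\ell^{d-1}}-\frac{c\lambda^2n}{s^2(k+1)^4\ell}\Big).
\]
Since $d\ge3$, the first term is at most half of the second once $\lambda/s$ is large. Also $\ell\le C\sqrt n$, so the bound is at most $2\exp(-c(\lambda/s)^2n^{1/3})$. Summing over the $O(\ln(n+1))$ values of $k$, and then over $n$, proves the lemma.
\end{proof}

\end{document}
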